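# On Linear Thresholds and the Memory Needed for Bounded Regret under Uncertain Arrival Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-product, continuous-time yield management with $K$ customer classes whose stationary Poisson arrival rates are known only to lie in a compact set. Linear threshold policies have bounded regret when their slopes separate the ranges of the cumulative arrival rates. We ask how much a policy must remember, besides the current inventory and time, when no such slopes exist. If its rules do not depend on the initial inventory and horizon, no finite memory suffices. Keeping regret below $\rho$ (any sufficiently large bound) on all horizons up to $T$ then takes $\Theta(1+(\log^*T-\log^*\rho)^+)$ memory states. If its rules may depend on these initial data, the least number of states giving bounded regret is exactly the largest number of ranges with a common point, which is at most $K$. With fewer states, the minimax regret is $\Theta(\sqrt T)$.

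## 1. Background

A retailer has $n$ units of one product to sell over a horizon of length $T$. Customers of classes $1,\dots,K$, where $K\ge2$, arrive according to independent Poisson processes with rates $\lambda_1,\dots,\lambda_K>0$. Each requests one unit, and a class-$k$ customer pays $p_k$, with $p_1>\dots>p_K>0$. Requests are accepted or rejected on arrival, and unsold units are worthless. The *regret* of a policy is its expected revenue shortfall relative to the best decisions in hindsight.

For two classes, the linear threshold policy $\beta$-LT of Hodge (2008) serves class 2 when the inventory is at least $\beta$ times the remaining time. Banerjee, Erera and Toriello (2024) prove that its regret is bounded uniformly in $n$ and $T$ whenever $\lambda_1<\beta<\lambda_1+\lambda_2$. They point out that the rates therefore need not be known exactly. If $\lambda_1\in[18,22]$ and $\lambda_2\in[15,20]$, for example, every slope in $(22,33)$ works.

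Now widen the first interval to $[18,33]$. No slope is valid for all possible rates. The retailer could count arrivals and estimate the rates, but $\beta$-LT is attractive because it needs only the current inventory and the clock. Could a curved threshold, or a rule that switches among a few thresholds, cover the larger set? More generally, *how much must a policy remember once the uncertainty outgrows the linear thresholds?*

We measure memory by the number of internal states, which we call *modes*. The answer depends on whether the rules of the policy may be tailored to the starting point $(n,T)$. We call a policy *anchored* if they may, and *unanchored* otherwise. For every compact set of positive rate vectors, we prove the following.

- **Unanchored policies (Theorem 1).** Finitely many modes give bounded regret if and only if linear thresholds do. Otherwise the number of modes must grow like the iterated logarithm $\log^*T$, and this growth suffices. We determine the tradeoff between modes and regret up to constant factors in the number of modes.
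- **Anchored policies (Theorem 8).** The number of modes needed for bounded regret is exactly the largest number of indices $j$ for which $\lambda_1+\dots+\lambda_j$ can take one common value. With one mode fewer, the minimax regret jumps to order $\sqrt T$.

### 1.1 Related Work

For known arrival distributions, bounded regret is established by Arlotto and Gurvich (2019) for the multi-secretary problem, and by Bumpensanti and Wang (2020) and Vera and Banerjee (2021) for network revenue management. Lemma 2 below is the compensated coupling of Vera and Banerjee. The guarantee for separated rates (Proposition 5) is essentially contained in these works and in Banerjee et al. (2024). We include it to make the dichotomy self-contained.

Bounded regret is also attainable when the distribution is unknown. Xie, Ma and Xin (2025) obtain it by re-solving a linear program in every period, Li, Wang and Zhang (2024) with $O(\log\log T)$ re-solves, and Li and Zhang (2026) with first-order updates. These results cover multiple resources, and the last two economize on computation. They do not address memory. For instance, the policy of Li, Wang and Zhang stores arrival counts, which take polynomially many values in $T$. For one resource, we reduce the number of stored states to its exact minimum in the anchored case and to its optimal order in the unanchored case. Our one-mode policy with $O(\sqrt T)$ regret (Proposition 10) is a form of dual gradient descent (Li, Sun and Ye 2020; Balseiro, Lu and Mirrokni 2023).

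Counting states while providing a free clock goes back to Cover (1969). In that model, Koplowitz (1975) shows that $m+1$ states are necessary and sufficient to resolve $m$ hypotheses. Berg, Ordentlich and Shayevitz (2023) survey the area. Our setting differs in two ways: bounded regret requires summable errors, and the inventory is a free counter that the decisions themselves affect. We borrow the use of successively longer tests from Cover. Stages of tower-like size also appear in the streaming algorithms of Assadi and Wang (2020). Qiao and Zhang (2025) study memory in the random-order $k$-secretary problem, under a competitive-ratio objective. We know of no earlier characterization of the memory needed for bounded regret in yield management.

### 1.2 Definitions and Notation

Throughout, $s$ is elapsed time, $t=T-s$ is remaining time, and $X(s)$ is the inventory. Processes are right-continuous. Let $\Lambda_j=\lambda_1+\dots+\lambda_j$ and $\Lambda_0=0$. Let $N_j(s)$ count the arrivals of classes $1,\dots,j$ up to time $s$. Set $\Delta=\min_k(p_k-p_{k+1})$, with $p_{K+1}=0$.

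The rate vector belongs to a nonempty compact set $U\subset(0,\infty)^K$. Fix $\delta,\bar\Lambda>0$ such that $\lambda_k\ge\delta$ and $\Lambda_K\le\bar\Lambda$ on $U$. Write $\Lambda_j(U)$ for the set of values of $\Lambda_j$ on $U$. We call $U$ *separated* if
$$\max\Lambda_j(U)<\min\Lambda_{j+1}(U)\qquad\text{for all }j<K.$$

A *policy with $M$ modes* maintains a variable $m$ with $M$ possible values, and its *state* is $(m,X)$. To allow randomization, each customer carries an independent uniform mark. We impose one requirement. For any two remaining times, the decisions between them and the resulting state must be a measurable function of the earlier state and of the marked arrivals in between. Thus the mode may change at any time, including at rejected arrivals, and computation is unrestricted.

For an *anchored* policy, these functions may depend on $(n,T)$. For an *unanchored* policy they may not, although the initial mode may. The $\beta$-LT policy is unanchored and has one mode. The $K$-class policy of Banerjee et al. (2024) is unanchored with $O(K)$ modes, which record the cone in which the inventory starts and the line it reaches first.

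To operate at *level* $L\in[K]=\{1,\dots,K\}$ is to accept exactly the classes $1,\dots,L$. We write $\mathrm{Poi}(x)$ for a Poisson variable with mean $x$. We write $\log^*x$ for the number of natural logarithms needed to bring $x$ to at most 1. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, may change between lines. They depend only on $U$ and the prices unless we say otherwise.

## 2. Unanchored Policies

Let $M^*(\rho,\bar T)$ be the least number of modes of an unanchored policy whose regret is at most $\rho$ for all $\lambda\in U$, all $n$, and all $T\le\bar T$.

**Theorem 1.** *There are constants $\rho_0,c,C>0$ such that the following hold for all $\rho\ge\rho_0$ and $\bar T\ge1$.*

*(a) If $U$ is separated, then $M^*(\rho,\bar T)=1$, and one linear threshold policy works for all $\bar T$.*

*(b) If $U$ is not separated, then*
$$c(1+\ell)\le M^*(\rho,\bar T)\le C(1+\ell),\qquad\text{where }\ell=(\log^*\bar T-\log^*\rho)^+.$$

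*In particular, some unanchored policy with finitely many modes has bounded regret on $U$ if and only if some linear threshold policy does.*

Part (a) is Proposition 5. The two bounds in part (b) follow from Propositions 6 and 7, together with $M^*\ge1$.

### 2.1 Preliminaries

Consider a class-$k$ customer who finds $x$ units. Accepting is a *mistake* if at least $x$ customers of classes $1,\dots,k-1$ arrive later. Rejecting is a mistake if fewer than $x$ customers of classes $1,\dots,k$ arrive later. Given the past, these events have the respective probabilities
$$\mathbb P\big(\mathrm{Poi}(\Lambda_{k-1}t)\ge x\big)\qquad\text{and}\qquad\mathbb P\big(\mathrm{Poi}(\Lambda_kt)<x\big).\tag{1}$$

**Lemma 2.** *The regret of any policy lies between $\Delta$ and $p_1$ times its expected number of mistakes.*

*Proof.* Track the revenue collected so far plus the hindsight value of the remaining problem. A forced rejection at $x=0$ leaves this sum unchanged. For $x\ge1$, let $P$ be the $x$-th highest price among later customers, or 0 if there are fewer than $x$ of them. Accepting lowers the sum by $(P-p_k)^+$, and rejecting lowers it by $(p_k-P)^+$. These losses add up to the revenue shortfall. Each is nonzero exactly at a mistake, and it then lies in $[\Delta,p_1]$. ∎

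Suppose that a policy chooses a level $L$ from its state and the time. Call the state *safe* if $X=0$ or if, for every $j\in[K]$,
$$L>j\ \Rightarrow\ X\ge\Lambda_jt+\tfrac12t^{3/4},\qquad L<j\ \Rightarrow\ X\le\Lambda_jt-\tfrac12t^{3/4}.\tag{2}$$

**Lemma 3.** *Such a policy has regret at most $C+C\int_0^T\mathbb P(\text{the state at time }s\text{ is unsafe})\,ds$.*

*Proof.* By (1) and Poisson tail bounds, a decision in a safe state is a mistake with probability at most $Ce^{-c\sqrt t}$. Customers arrive at rate at most $\bar\Lambda$, so Lemma 2 gives the result. ∎

For the lower bounds, a *deviation from level $j$* is the acceptance of a class above $j$ or the rejection of a class at most $j$. Let $D(s)$ count deviations up to time $s$. The next lemma shows that a policy which rarely deviates has little control over the distribution of its inventory.

**Lemma 4.** *Let $\Lambda_j=a$. For any nonanticipating rule, even one that allows negative inventory, and any integer $1\le H\le T$,*
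$$\frac1H\sum_{s=1}^H d_{\mathrm{TV}}\big(X(s),\,n-\mathrm{Poi}(as)\big)\le\frac{C_a\,\mathbb E D(H)}{\sqrt H},$$
*where $d_{\mathrm{TV}}$ is the total variation distance between the laws and $C_a$ depends only on $a$.*

*Proof.* See Appendix A.1. ∎

### 2.2 Separated Rates

**Proposition 5.** *Suppose that $\max\Lambda_j(U)<\beta_j<\min\Lambda_{j+1}(U)$ for all $j<K$. Always accept class 1, and accept class $j+1$ when $X\ge\beta_jt$. The regret is bounded over all $\lambda\in U$, $n$ and $T$.*

*Proof.* The slopes increase, so the policy operates at a level $L$. If $L>j$, then $X\ge\beta_jt\ge(\Lambda_j+c)t$. If $L<j$, then $X<\beta_{j-1}t\le(\Lambda_j-c)t$. Every state is therefore safe once $t$ exceeds a constant, and Lemma 3 applies. ∎

### 2.3 A Lower Bound without Separation

If $U$ is not separated, there are $\lambda,\lambda'\in U$ and $j<K$ with $\Lambda_j(\lambda)\ge\Lambda_{j+1}(\lambda')$. Near the line of slope $\Lambda_j(\lambda)$, class $j+1$ should be rejected under $\lambda$ and accepted under $\lambda'$.

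A policy that has run for a long time under $\lambda$ must be reluctant to accept this class. A policy that has just started cannot be very reluctant, since the truth may be $\lambda'$. We construct many distinct degrees of reluctance, and show that different starting points bring all of them to the same inventory and time.

**Proposition 6.** *Let $\Lambda_j(\lambda)\ge\Lambda_{j+1}(\lambda')$. Suppose that an unanchored policy with $M$ modes has regret at most $\rho\ge1$ under both vectors, for all $n$ and all $T\le\bar T$. Then*
$$\log^*\bar T\le\log^*\rho+4M+C.$$

*Proof.* Write $a=\Lambda_j(\lambda)$, and let $\mathbb P$ and $\mathbb P'$ refer to $\lambda$ and $\lambda'$. Let $E$ be an event determined by the marked arrivals in an interval of length $u$. The Cauchy–Schwarz inequality, applied to the Poisson likelihood ratio, gives
$$\mathbb P(E)\le e^{\gamma u}\sqrt{\mathbb P'(E)},\qquad\mathbb P'(E)\le e^{\gamma u}\sqrt{\mathbb P(E)},\tag{3}$$
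where $\gamma>0$ depends only on $\lambda$ and $\lambda'$.

For a sufficiently large constant $A_*$, define
$$A_0=A_*+\rho+M,\qquad A_{i+1}=\exp(\exp(\exp A_i)),\qquad R=\lceil A_{M+1}\rceil,\qquad t_0=R^5.$$
We show that $\bar T<t_0+R$. This suffices, because $t_0+R\le e^{A_{M+1}}$ and $\log^*A_0\le\log^*\rho+M+C$. Suppose instead that $\bar T\ge t_0+R$, and consider the box of starting points
$$Q=\{(x,t)\in\mathbb Z^2:\ 0<x-\lfloor at_0\rfloor\le R,\ \ 0<t-t_0\le R\}.$$

*Step 1: Errors near the box.* Start at any point of $Q$ and observe the first $2R$ time units. Each of the first $R^2$ arrivals in this period sees $|X-at|\le2R^2$, while $\sqrt t$ is of order $R^{5/2}$. By (1) and the central limit theorem, each of the following is a mistake with probability at least $1/3$:

- a deviation from level $j$, under $\lambda$;
- a rejection of class $j+1$, under $\lambda'$.

The expected number of further arrivals in the period is at most 1. By Lemma 2, each kind of decision therefore has expected count at most $C_0=3\rho/\Delta+1$ during the period.

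Let $v(m,x,t)$ be the expected number of class-$(j+1)$ rejections under $\lambda'$ in the next $R$ time units, starting from mode $m$, inventory $x$ and remaining time $t$. This does not depend on the original starting point, because the policy is unanchored.

*Step 2: Reaching a prescribed range of $v$.* Fix $i\in\{0,\dots,M\}$. Write $A=A_i$, $A'=A_{i+1}$ and $H=\lceil e^{A^2}\rceil$. Choose an integer $h=O(A)$ with $\mathbb P(\mathrm{Poi}(\lambda'_{j+1}h)>2A)\ge3/4$. Note that $h,H\le R$ and $C_0=O(A)$.

Choose the starting point uniformly from $Q$, and independently choose $S$ uniformly from $\{1,\dots,H\}$. Let $Y$ consist of the mode, inventory and remaining time after $S$ time units.

Step 1 gives $\mathbb E'v(Y)\le C_0$. Markov's inequality and (3) yield
$$\mathbb P\big(v(Y)>A'\big)\le e^{\gamma H}\sqrt{C_0/A'}=O(A^{-2}).$$

Next, let $\phi(y)$ be the probability under $\lambda$ of a deviation within $h$ time units from $y$. Averaging over $S$ gives $\mathbb E\phi(Y)\le hC_0/H$.

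Suppose that $\phi(y)\le e^{-2\gamma h}/16$. By (3), the probability under $\lambda'$ of accepting any class-$(j+1)$ customer during these $h$ time units is at most $1/4$. With probability at least $1/2$, more than $2A$ such customers then arrive and all are rejected. Hence $v(y)>A$. It follows that
$$\mathbb P\big(v(Y)\le A\big)\le16e^{2\gamma h}hC_0/H=O(A^{-2}).$$

*Step 3: Covering the box.* Let $(n,T)$ be the random starting point. Under $\lambda$, Lemma 4 shows that the law of $(X(S),T-S)$ is within $O(C_0/\sqrt H)$ in total variation of the law of $(n-\mathrm{Poi}(aS),T-S)$. The latter is an independent shift of the uniform law on $Q$, so it is within $(1+a)H/R$ of that uniform law. Both errors are $O(A^{-2})$.

Let $Q_i$ be the set of $(x,t)\in Q$ at which some mode satisfies $A_i<v(m,x,t)\le A_{i+1}$. Combining the last estimate with Step 2,
$$|Q_i|/|Q|\ge1-O(A_i^{-2})>1-\frac1{M+1}.$$
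The sets $Q_0,\dots,Q_M$ therefore share a point. At that point, $v$ takes $M+1$ distinct values as the mode varies, which is impossible. ∎

### 2.4 A Matching Policy

The inventory itself counts sales. A policy can therefore measure its sales rate over a long interval by storing only a coarse reading of the inventory at the start. A test of length $u$ fails with probability $e^{-\Omega(u)}$, so its conclusion can be trusted while a far longer test is run.

**Proposition 7.** *For every compact $U$, every sufficiently large $\rho$ and every $\bar T\ge1$, we have $M^*(\rho,\bar T)\le C(1+\ell)$.*

*Proof.* Fix an integer $u_1\ge100$, and set $u_{i+1}=\lceil e^{\sqrt{u_i}}\rceil$. Let $I$ be the first index with $u_I\ge\sqrt{\bar T}$. Stage $i\le I$ uses the following grid of remaining times:
$$\{k^2:0\le k\le u_i\}\cup\{u_i^2+ku_i:k\ge1\}.$$
A grid interval that begins at remaining time $t'$ has length between $\min\{u_i,\sqrt{t'}\}$ and twice this number.

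*The policy.* Start in stage 1 at level 1. On entering a stage, wait for its next grid time, and then run one test on each successive grid interval. A stage $i<I$ ends after $K$ tests. Stage $I$ lasts until the end of the horizon. The level changes only at the end of a test.

Let $\xi=\delta/16$ and $b=\lceil\bar\Lambda/\xi\rceil+3$. At the start of a test of length $d$, store $r=\lfloor X/(\xi d)\rfloor\bmod b$. At its end, compute
$$\hat\Lambda=\xi\,\Big(\big(r-\lfloor X/(\xi d)\rfloor\big)\bmod b\Big),\qquad y=\min\{X/t,\ \bar\Lambda+\delta\}.$$
Raise the level by one if $y>\hat\Lambda+\delta/2$ and $L<K$. Lower it by one if $y<\hat\Lambda-\delta/2$ and $L>1$. Otherwise keep it.

The mode consists of the stage, a counter in $\{0,\dots,K\}$, the level and $r$. The length $d$ is determined by the stage and the clock. The policy is thus unanchored and has at most $IK(K+1)b$ modes.

*Accuracy of a test.* Call a test at level $L$ *accurate* if the increment of $N_L$ during it is within $\xi d$ of $\Lambda_Ld$. This fails with probability at most $2e^{-cd}$. If the test is accurate and stock remains, the difference of the two floors lies in $\{0,\dots,b-1\}$, so $|\hat\Lambda-\Lambda_L|\le\delta/8$. Writing $L'$ for the new level, we obtain:

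- unless the level is lowered, either $L'=1$ or $y\ge\Lambda_{L'-1}+3\delta/8$;
- unless the level is raised, either $L'=K$ or $y\le\Lambda_{L'+1}-3\delta/8$.

*Safety.* Consider a large remaining time $t$ at which stock remains and at least $K$ tests are complete. The last $K$ of these began at most $O(\sqrt t)$ time units ago. Except with probability $Ce^{-c\sqrt t}$, at most $t^{3/4}$ customers have arrived since then. In that case $y$ has varied by $O(t^{-1/4})\le\delta/8$ over this period.

Suppose also that these $K$ tests were accurate. They cannot all have lowered the level. Apply the first conclusion above to the last one that did not. Since the level has only fallen since then, the current level satisfies $L=1$ or $y\ge\Lambda_{L-1}+\delta/4$. In the same way, $L=K$ or $y\le\Lambda_{L+1}-\delta/4$, and this last inequality forces $y=X/t$. The state is therefore safe.

*Regret.* The initial wait and the first $K$ tests of stage $i$ take at most $2(K+1)u_i$ time. If $i\ge2$, then throughout this period the last $K$ completed tests have length at least $\min\{u_{i-1},\sqrt t\}$. After the first $K$ tests of stage $I$, they have length at least $\sqrt t$. By Lemma 3, the regret is at most
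$$C\Big(u_1+\sum_{i\ge2}u_ie^{-cu_{i-1}}+\int_0^\infty e^{-c\sqrt t}\,dt\Big)\le C_1u_1.$$
Here we used that the $u_i$ are distinct integers and that $\sum_{u\ge1}e^{\sqrt u-cu}<\infty$.

Take $u_1=\lfloor\rho/C_1\rfloor$. For large $\rho$, this is at least $\max\{100,\log\rho\}$, so $\log^*u_1\ge\log^*\rho-1$. Since $u_{i+2}\ge e^{u_i}$, we conclude that $I\le2\ell+5$. ∎

### 2.5 Discussion

Return to the example with $\lambda_2\in[15,20]$, and let $\lambda_1\in[18,u]$. For $u<33$, a linear threshold has bounded regret. For $u\ge33$, every unanchored policy with finitely many modes has unbounded regret, whatever its threshold shapes, switching rules or randomization. The robustness observed by Banerjee et al. (2024) is therefore the most that such policies can offer.

Beyond this boundary, the loss is very small. For large $M$, the best regret with $M$ modes is a $\Theta(M)$-fold iterated logarithm of $\bar T$, until it reaches a constant. Moreover, the policy of Proposition 7 updates its mode from inventory readings alone. It needs no record of rejected customers.

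## 3. Generalization to Anchored Policies

An anchored policy can draw its thresholds around the line joining $(n,T)$ to the origin. The obstruction of Section 2.3 then disappears, and the relevant quantity is the *overlap number*
$$\omega(U)=\max_{\alpha>0}\ \#\{j\in[K]:\alpha\in\Lambda_j(U)\}.$$

**Theorem 8.**

*(a) For every compact $U$, some anchored policy with $\omega(U)$ modes has regret bounded over all $\lambda\in U$, $n$ and $T$.*

*(b) If $1\le M<\omega(U)$, the smallest worst-case regret over $\lambda\in U$ and $n$ among anchored policies with $M$ modes is $\Theta(\sqrt T)$.*

*(c) One anchored policy with $K$ modes, which uses neither the rates nor the values of the prices, has regret bounded in $n$ and $T$ for each $\lambda\in(0,\infty)^K$. No anchored policy with fewer modes has this property.*

Part (b) follows from Propositions 9 and 10. We deduce parts (a) and (c) after Proposition 11.

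### 3.1 Too Few Modes

**Proposition 9.** *Fix $\alpha>0$ and a set $\mathcal S\subseteq[K]$ of size $M+1$. For each $j\in\mathcal S$, let $\lambda^j$ satisfy $\Lambda_j(\lambda^j)=\alpha$. There is $c>0$ such that, for all large $T$ and $n=\lfloor\alpha T\rfloor$, every anchored policy with $M$ modes has regret at least $c\sqrt T$ under some $\lambda^j$.*

*Proof.* Otherwise there are policies, along a sequence $T\to\infty$, with regret $o(\sqrt T)$ under every $\lambda^j$. Under $\lambda^j$, let $D$ count deviations from level $j$.

We first show that $D(T/2)/\sqrt T\to0$ in probability. Fix $R>0$ and $\zeta\in(0,1)$. Call a deviation *central* if it occurs by time $T/2$ with $|X-\alpha t|\le(R+2)\sqrt T$. By (1) and the central limit theorem, a central deviation is a mistake with probability at least some $c_R>0$. By Lemma 2, the expected number of central deviations is $o(\sqrt T)$.

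Kolmogorov's inequality gives $\sup_{s\le T/2}|N_j(s)-\alpha s|\le R\sqrt T$, except with probability $\alpha/(2R^2)$. On this event, each of the first $\lceil\zeta\sqrt T\rceil$ deviations that occurs by time $T/2$ is central. Hence
$$\mathbb P\big(D(T/2)\ge\zeta\sqrt T\big)\le\alpha/(2R^2)+o(1).$$
Letting $R\to\infty$ proves the claim.

Choose integers $k_T=o(\sqrt T)$ such that $D(T/2)<k_T$ with probability $1-o(1)$ under each $\lambda^j$. Consider the rule that follows the policy through its $k_T$-th deviation and then operates at level $j$, allowing negative inventory. It agrees with the policy up to time $T/2$ with probability $1-o(1)$.

Apply Lemma 4 to this rule, and average over the integers $1\le s\le T/2-1$. We obtain a single time $s$ at which, under every $\lambda^j$, the original policy satisfies
$$d_{\mathrm{TV}}\big(X(s),\,n-\mathrm{Poi}(\alpha s)\big)=o(1),\qquad\mathbb P\big(D(s+1)>D(s)\big)=o(1).\tag{4}$$

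Let $q>0$ be a lower bound, over all $\lambda^j$ and all classes $k$, on the probability that $(s,s+1]$ contains exactly one arrival and that it is of class $k$. Call $x$ *$j$-good* if, from inventory $x$ and some mode at time $s$, the probability under $\lambda^j$ of a deviation in $(s,s+1]$ is below $q/2$.

By (4) and Markov's inequality, $n-\mathrm{Poi}(\alpha s)$ is $j$-good with probability $1-o(1)$. Its law does not depend on $j$, so some $x$ is $j$-good for all $j\in\mathcal S$. By the pigeonhole principle, two indices $i<j$ use the same mode at $x$.

Start from this state, and condition on exactly one arrival in $(s,s+1]$, of class $j$. The probability $\pi$ of accepting that customer is the same under $\lambda^i$ and $\lambda^j$. Accepting deviates from level $i$, and rejecting deviates from level $j$. Thus $q\pi<q/2$ and $q(1-\pi)<q/2$, a contradiction. ∎

From now on, let $\alpha=n/T$ and $Z(s)=X(s)-\alpha t$. In the analysis we let policies continue past a stockout, so that $X$ may become negative.

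**Proposition 10.** *The one-mode policy that accepts class $k$ when $Z\ge-p_k\sqrt T$ has regret at most $(\bar\Lambda/2+p_1^2)\sqrt T+p_1$.*

*Proof.* See Appendix A.2. ∎

### 3.2 Enough Modes

Fix a nonempty set of modes $J\subseteq[K]$ and a number $\varepsilon\in(0,1]$. With $\tau=\sqrt T$, define
$$g(s)=\min\Big\{s^{3/4}+\frac{\varepsilon\min\{s,\tau\}^2}{\tau},\ (T-s)^{3/4}\Big\},\qquad
\theta_j(m)=\begin{cases}j,&m\le j,\\ j-K,&m>j.\end{cases}$$

The *band policy* starts in any mode $m\in J$. It always accepts class 1. It accepts class $j+1$ when
$$Z(s-)\ge\theta_j(m)\,g(s).$$
Since $\theta_j(m)$ increases in $j$, this defines a level $L$. At each arrival up to time $\tau$, the mode moves to the element of $J$ that is closest to $L$ among those between $m$ and $L$, inclusive. After time $\tau$, the mode stays fixed.

When $K=2$ and $J=\{1,2\}$, the mode selects one of the two thresholds $\alpha t\pm g(s)$. Until time $\tau$, it switches when the inventory crosses the band between them, as in a thermostat.

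The quadratic term in $g$ does the learning. At level $j$, the drift of $Z$ is
$$\mu_j=\alpha-\Lambda_j.$$
The edges of the band accelerate outward. A level with small drift is eventually unable to reach them, while levels with large drift still can. The policy therefore settles on the level whose cumulative rate is close to $\alpha$, if there is one. If there is none, the final mode does not matter.

**Proposition 11.** *Suppose that $\lambda_k\ge\delta$ for all $k$, that $\Lambda_K\le\bar\Lambda$, and that $|\mu_j|\ge8K\varepsilon$ for all $j\notin J$. The regret of the band policy is then bounded by a constant depending only on $K$, $\delta$, $\bar\Lambda$, $\varepsilon$ and $p_1$.*

*Proof.* See Appendix A.3. ∎

To obtain Theorem 8(a), let
$$J(\alpha)=\{j:\operatorname{dist}(\alpha,\Lambda_j(U))<8K\varepsilon\}.$$
For sufficiently small $\varepsilon$, we have $|J(\alpha)|\le\omega(U)$ for every $\alpha$. Otherwise, compactness would give a point common to $\omega(U)+1$ of the sets $\Lambda_j(U)$. Apply Proposition 11 with $J=J(\alpha)$, or with $J=\{1\}$ if $J(\alpha)$ is empty.

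For Theorem 8(c), take $J=[K]$ and $\varepsilon=1$, so that the condition on $\mu_j$ is vacuous. The converse follows from Proposition 9, because each $\Lambda_j$ can equal 1 for a suitable positive rate vector.

### 3.3 Discussion

For the widened example of Section 1, we have $\omega(U)=2$. An anchored policy thus has bounded regret with two modes, and regret of order $\sqrt T$ with one. An unanchored policy needs order $\log^*T$ modes for bounded regret.

Our counts measure what a policy writes down during the horizon. They do not charge for the inventory, the clock or, in the anchored case, the fixed pair $(n,T)$. We have not determined the leading constant in Theorem 1(b). Our arguments also use the ordering of classes on a single resource, and we leave open the corresponding question for networks.

## References

Arlotto, A. and Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3).

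Assadi, S. and Wang, C. (2020). Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*.

Balseiro, S., Lu, H. and Mirrokni, V. (2023). The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71(1).

Banerjee, D., Erera, A. and Toriello, A. (2024). On linear threshold policies for continuous-time dynamic yield management. arXiv:2403.11443.

Berg, T., Ordentlich, O. and Shayevitz, O. (2023). Statistical inference with limited memory: A survey. arXiv:2312.15225.

Bumpensanti, P. and Wang, H. (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7).

Cover, T. M. (1969). Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40(3).

Hodge, D. J. (2008). Ph.D. thesis, as cited in Banerjee, Erera and Toriello (2024).

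Koplowitz, J. (1975). Necessary and sufficient memory size for $m$-hypothesis testing. *IEEE Transactions on Information Theory* 21(1).

Li, G., Wang, Z. and Zhang, J. (2024). Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Li, M. and Zhang, J. (2026). A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Li, X., Sun, C. and Ye, Y. (2020). Simple and fast algorithm for binary integer and online linear programming. *NeurIPS*.

Qiao, M. and Zhang, W. (2025). Optimal $k$-secretary with logarithmic memory. arXiv:2502.09834.

Vera, A. and Banerjee, S. (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).

Xie, Y., Ma, W. and Xin, L. (2025). The benefits of delay to online decision making. *Management Science*.

## Appendix A. Omitted Proofs and Technical Details

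### A.1 Proof of Lemma 4

We use a standard interpolation. Fix $s$ and a set $F\subseteq\mathbb Z$, and define
$$\psi(x,r)=\mathbb P\big(x-\mathrm{Poi}(a(s-r))\in F\big),\qquad\nabla\psi(x,r)=\psi(x-1,r)-\psi(x,r).$$
Then $\partial_r\psi=-a\nabla\psi$. Since the Poisson law is unimodal,
$$|\nabla\psi(x,r)|\le\max_k\mathbb P\big(\mathrm{Poi}(a(s-r))=k\big)\le C_a(1+s-r)^{-1/2}.$$

Sales differ from the increments of $N_j$ by $\pm1$ at each deviation, and agree with them otherwise. Therefore
$$\psi(X(s),s)-\psi(n,0)=\int_0^s\nabla\psi(X(r-),r)\,\big(dN_j(r)-a\,dr\big)+\sum_{\text{deviations }r\le s}\pm\nabla\psi(X(r-),r).$$
The integral has mean zero. Taking expectations and the supremum over $F$ gives
$$d_{\mathrm{TV}}\big(X(s),\,n-\mathrm{Poi}(as)\big)\le C_a\,\mathbb E\int_0^s(1+s-r)^{-1/2}\,dD(r).$$
Finally, sum over $s=1,\dots,H$ and use $\sum_{k=1}^Hk^{-1/2}\le2\sqrt H$. ∎

### A.2 Proof of Proposition 10

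Let $y=Z^-/\sqrt T$, so that class $k$ is accepted exactly when $p_k\ge y$. Let $\Lambda(y)=\sum_k\lambda_k\mathbf 1\{p_k\ge y\}$. The expected hindsight revenue $V$ satisfies
$$V/T\le\sum_k\lambda_k(p_k-y)^++\alpha y\qquad\text{for every }y\ge0.$$
The policy therefore earns revenue at rate at least $V/T+y(\Lambda(y)-\alpha)$.

The nonnegative process $(Z^-)^2/(2\sqrt T)$ starts at zero and has drift at most $y(\Lambda(y)-\alpha)+\bar\Lambda/(2\sqrt T)$. Integrating shows that the expected revenue, including sales past a stockout, is at least $V-\bar\Lambda\sqrt T/2$.

Since $Z\ge-p_1\sqrt T-1$ at all times, at most $p_1\sqrt T+1$ sales occur past a stockout. Each is worth at most $p_1$, which gives the bound. ∎

### A.3 Proof of Proposition 11

Constants in this subsection depend only on the parameters listed in the proposition. Bounded horizons contribute bounded regret, so we take $T$ large. Set
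$$\eta=\min\{\varepsilon/2,\ \delta/(64K)\},\qquad\kappa=2\eta/\varepsilon\in(0,1].$$

**Properties of the policy.** For $0\le d\le r\le T$,
$$g(r-d)\le g(r)+d^{3/4},\qquad g(r)\le g(r-d)+d^{3/4}+2\varepsilon d,\tag{5}$$
$$\min\{r,T-r\}^{3/4}\le g(r)\le\min\{r^{3/4}+\varepsilon r,\ (T-r)^{3/4}\}.\tag{6}$$
There is $s^*\in[T/4,T/2]$ such that $g$ equals the increasing first term of its definition on $[0,s^*]$, and equals $(T-r)^{3/4}$ afterward. Also, $g\le2\tau$ on $[0,\tau]$.

The update rule has two consequences.

- **(P1)** The mode can pass from at most $j$ to above $j$ only at an arrival time $r$ with $Z(r-)\ge jg(r)$.
- **(P2)** If $j\in J$, then an arrival in $(0,\tau]$ that leaves the mode above $j$ is served at a level above $j$.

Ties with a threshold can occur at only countably many deterministic times, so we ignore them. The policy is then invariant under the *reflection* that replaces $Z$ by $-Z$, each level or mode $j$ by $K+1-j$, and $\mu_j$ by $-\mu_{K+1-j}$. The arguments below use only two-sided fluctuation bounds, the gaps $\mu_j-\mu_{j+1}\ge\delta$, and the fact that jumps of $Z$ have size at most one. Their reflections therefore hold as well.

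**A good event.** Fix $s$ and let $w=\min\{s,T-s\}$. Let $G_s$ be the event that
$$|N_j(r)-N_j(r-d)-\Lambda_jd|\le(w+d)^{2/3}\quad\text{for all }j\in[K],\ r\in[s-w,s],\ d\in[0,r].$$
If $2^iw\le w+d<2^{i+1}w$, then both $r$ and $r-d$ lie in $[s-2^{i+1}w,s]$. The exponential maximal inequality for a compensated Poisson process bounds the probability of a violation in this range by $C\exp(-c(2^iw)^{1/3})$. Summing over $i\ge0$ gives
$$\mathbb P(G_s^c)\le Ce^{-cw^{1/3}}.\tag{7}$$

**A barrier inequality.** Work on $G_s$, and let $r_0\le r$ with $r\in[s-w,s]$. Let $B$ be continuous. Suppose that each customer in $(r_0,r]$ who finds $Z\ge B$ is served at level at least $j$. Then at least one of the following holds:
$$Z(r)\le B(r-d)+1+\mu_jd+(w+d)^{2/3}\quad\text{for some }d\in[0,r-r_0],\tag{8a}$$
$$Z(r)\le Z(r_0)+\mu_j(r-r_0)+(w+r-r_0)^{2/3}.\tag{8b}$$

To see this, let $r-d$ be the supremum of the times in $[r_0,r]$ at which $Z<B$. Then $Z(r-d)\le B(r-d)+1$, and all customers of classes $1,\dots,j$ in $(r-d,r]$ are accepted. This gives (8a). If there is no such time, we obtain (8b).

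The barrier $B=(j-1)g$ is valid in every mode, and $Z(0)=B(0)=0$. Hence, for every $r\in[s-w,s]$,
$$Z(r)\le(j-1)g(r-d)+1+\mu_jd+(w+d)^{2/3}\quad\text{for some }d\in[0,r].\tag{9}$$
If $\mu_j\le-\eta$, then (5), (6) and (9) give, for large $w$,
$$Z(r)\le(j-1)g(r)+O(w^{2/3})<jg(r)-1\quad\text{for all }r\in[s-w/2,s].\tag{10}$$

**Lemma 12.** *Let $j\in J$ with $j<K$ and $\mu_j\le\eta$. Let $s\le\tau$ exceed a sufficiently large constant. Suppose that either $\mu_j\le s^{-1/4}/2$ or $s=\tau$. Then, on $G_s$, we have $m(s)\le j$ and $Z(s)<jg(s)$.*

*Proof.* Here $w=s$, and $g$ increases on $[0,s]$. Let $r\in[\kappa s/2,s]$. Under the first hypothesis, $\mu_j^+r\le r^{3/4}/2$. Under the second, $\mu_j^+r\le\eta r\le\varepsilon r^2/\tau$. In both cases (9) gives
$$Z(r)\le jg(r)-r^{3/4}/2+O(s^{2/3})<jg(r)-1.$$

Suppose that $m(s)>j$. By (P1), the mode exceeds $j$ throughout $[\kappa s/2,s]$. By (P2), every customer in this interval is served at a level above $j$.

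On $G_s$, some customer arrives at a time $r\in(3\kappa s/4,\kappa s]$. This customer's level exceeds 1, so $Z(r)\ge-Kg(\kappa s)-1$. On the other hand, $\mu_{j+1}\le\eta-\delta\le-\delta/2$, so
$$Z(r)\le Z(\kappa s/2)-\delta\kappa s/8+O(s^{2/3})\le Kg(\kappa s)-\delta\kappa s/8+O(s^{2/3}).$$
Since $g(\kappa s)\le s^{3/4}+2\eta\kappa s$, these two bounds imply
$$\delta\kappa s/8\le4K\eta\kappa s+O(s^{3/4})\le\delta\kappa s/16+O(s^{3/4}).$$
This is false for large $s$. ∎

**Safety.** Let $w$ be large. Assume $G_s$, and also $G_\tau$ if $s>\tau$. Fix $j<K$, write $\mu=\mu_j$, and suppose that $L(s)>j$. We show that
$$X(s)-\Lambda_jt=Z(s)+\mu t\ge t^{3/4}/2.\tag{11}$$
By reflection, this proves both parts of (2). Note that $L(s)>j$ already implies $Z(s)\ge-Kg(s)$.

*Case 1: $\mu\ge\eta$.* Then $Z(s)+\mu t\ge\eta t-Kt^{3/4}$, which gives (11).

*Case 2: $\mu<\eta$ and $j\notin J$.* The hypothesis of the proposition gives $\mu\le-8K\varepsilon$. By (10), the assumption $L(s)>j$ requires $m(s)>j$. By (10) and (P1), the mode then exceeds $j$ throughout $[s-w/2,s]$. We may therefore apply the barrier inequality on this interval with $B=(j-1-K)g$.

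In alternative (8a), the bound (5) gives
$$Z(s)\le B(s)+K(d^{3/4}+2\varepsilon d)-8K\varepsilon d+1+(w+d)^{2/3}\le B(s)+O(w^{2/3}).$$
In alternative (8b), note from (6) that $g\le\varepsilon w+O(w^{3/4})$ on the interval. Together with (10), this gives
$$Z(s)\le-3K\varepsilon w+O(w^{3/4})<-Kg(s).$$
In either alternative $Z(s)<(j-K)g(s)$, which contradicts $L(s)>j$. So this case does not occur.

*Case 3: $\mu<\eta$, $j\in J$ and $s\le\tau$.* Lemma 12 forces $\mu>s^{-1/4}/2\ge T^{-1/8}/2$. Hence $Z(s)+\mu t\ge T^{7/8}/4-2K\sqrt T$, which gives (11).

*Case 4: $\mu<\eta$, $j\in J$ and $s>\tau$.* Lemma 12 at time $\tau$ gives $m(s)=m(\tau)\le j$, so $Z(s)\ge jg(s)$. By (10), we must have $\mu>-\eta$. The reflection of Lemma 12 then gives $m(\tau)\ge j$, which is automatic if $j=1$. Thus the mode equals $j$ from time $\tau$ onward.

If $s\le s^*$, then (9) yields
$$\mu^+s\ge g(s)-O(s^{2/3})\ge s^{3/4}/2.$$
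Hence $\mu\ge s^{-1/4}/2\ge t^{-1/4}/2$. Since $Z(s)\ge0$, we obtain (11).

If $s>s^*$, then $Z(s)\ge t^{3/4}$, and (11) holds unless $\mu<-t^{-1/4}/2$. Suppose that it does not hold. In mode $j$, the level is at least $j$ whenever $Z\ge0$, so we may apply the barrier inequality with $B=0$ on $[\tau,s]$.

Alternative (8a) gives
$$Z(s)\le1+t^{2/3}+\sup_{d\ge0}\big(d^{2/3}-dt^{-1/4}/2\big)=O(t^{2/3}).$$
Alternative (8b), together with $Z(\tau)<jg(\tau)\le2K\tau$, gives
$$Z(s)\le2K\tau-T^{-1/4}(T/4-\tau)/2+O(T^{2/3})<0.$$
Both contradict $Z(s)\ge t^{3/4}$. This proves (11) in all cases.

By (7), the state at time $s$ is therefore unsafe with probability at most
$$C\exp\big(-c\min\{s,T-s\}^{1/3}\big)+C\exp\big(-cT^{1/6}\big),$$
where $C$ is enlarged to cover small $w$. The integral of this bound over $[0,T]$ is bounded independently of $n$ and $T$. Lemma 3 completes the proof. ∎
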